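# Keeping Pace? Load-Contingent Renewable Capacity for a Privately Informed AI Developer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gui and Dai (2026) show that severe climate damage can lock artificial intelligence (AI) into fossil power when the value of capability grows at least as fast as its energy use (market-led scaling), and can decarbonize it otherwise (resource-led scaling). They conclude that renewable capacity should keep pace with compute. We ask how it should do so. In their model, we let the policymaker commit to any rule linking capacity to verifiable load, while only the developer knows its market potential. When value and energy use are strictly convex in capability and the prior is lognormal, the two regimes trade places. Under market-led scaling, every optimal rule is carbon-free beyond an explicit level of climate damage. Under resource-led scaling, every optimal rule has positive expected emissions at every positive level of damage, and they do not vanish as damage grows, even if renewable capacity is free. For any prior with a positive continuous density and finite mean, we give a necessary and sufficient condition for emissions to vanish in the limit. Under a shape condition on the prior, we also construct the limiting rule, which withholds clean power from small loads to induce larger ones.

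*Key words:* artificial intelligence, renewable energy, scaling law, mechanism design

## 1. Introduction

AI uses a great deal of electricity, and it can also help societies cope with a warmer climate. A policymaker who supplies clean power to an AI developer therefore has two aims: to displace fossil generation and to encourage useful capability.

Gui and Dai (2026) show how the balance between these aims depends on scaling. Capability $x$ is worth $\theta x^\lambda$ and requires energy $kx^{1+\alpha}$. When $\lambda\ge1+\alpha$ (market-led scaling), worsening climate conditions can lead the policymaker to enable frontier AI and tolerate its emissions, an *adaptation trap*. When $\lambda<1+\alpha$ (resource-led scaling), they can lead to carbon-free AI, an *adaptation pathway*. The authors recommend that renewable capacity keep pace with compute.

In their game, however, capacity is a single number, chosen before compute by a policymaker who knows $\theta$. Keeping pace suggests a rule that assigns capacity to each load the developer might bring. Such a rule is most useful when the developer knows its market better than the policymaker does. What is the best rule, and does it decarbonize AI?

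We retain their payoffs, make $\theta$ private, and optimize over capacity rules. Capacity remains the only instrument. The main analysis assumes $\alpha>0$, $\lambda>1$, and a prior with finite mean and a positive continuous density $f$ on $(0,\infty)$. We obtain three results.

First, under market-led scaling the trap ends. Once the baseline emissions stock exceeds an explicit threshold, it is optimal to cover every load in full.

Second, under resource-led scaling the pathway can close. As the stock grows, expected emissions vanish if and only if
$$\theta^{-(\lambda-1)/(1+\alpha-\lambda)}f(\theta)$$
is nonincreasing over the types that stop short of the frontier on clean power. Every lognormal prior violates this condition. For a gamma prior with coefficient of variation $\nu\le1$, AI is eventually carbon-free if and only if
$$\lambda\ \ge\ 1+\alpha(1-\nu^2).$$
As $\nu\to0$, this boundary tends to that of Gui and Dai, with the clean and carbon-intensive sides exchanged.

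Third, when emissions persist and the elasticity of $f$ is strictly decreasing, we construct the limiting rule. Small loads receive no clean power, intermediate loads receive some, and large loads are fully covered.

The reversal needs both private information and contingent capacity. Section 2 reviews earlier work, and Section 3 sets up the game. Sections 4 and 5 solve it, Section 6 gives magnitudes, and Section 7 relaxes three assumptions. Section 8 concludes.

## 2. Literature

Three lines of research bear on our question.

### 2.1. AI Growth and Clean Capacity

The payoffs, the scaling regimes, and the notions of trap and pathway are due to Gui and Dai (2026). Their extensions cover subsidies, intermittency, cost reductions, and competition, with market potential known throughout. Other recent work compares clean procurement instruments (Golden et al. 2026), optimizes generation investment under random data-center demand (Crosier et al. 2026), and adds AI to integrated assessment (Ye et al. 2026). We know of no analysis of the trap and pathway under private information.

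Holland et al. (2009) show that an intensity standard can raise emissions by implicitly subsidizing output. Contingent capacity is also an implicit subsidy. Here its shape is chosen optimally, and a rule with zero emissions is always available.

### 2.2. Screening with Limited Transfers

We use the envelope approach of Myerson (1981) and Rochet (1987), with a type-dependent outside option as in Jullien (2000). The closest work is Immorlica et al. (2024), who maximize an agent's expected action under a fixed cap on payment. They find that efficient types pool at the cap and that, with separable costs, the action is a function of the ironed type density. The middle zone of our Proposition 4 has this form. Our cap, however, is proportional to the load that the developer chooses, and emissions are proportional to the unused part of it. Whether this moving cap binds for all types depends on the scaling regime. Kang and Watt (2026) solve concave in-kind subsidy problems with a private-market alternative, under a redistributive objective.

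### 2.3. Delegation and Money Burning

Making a developer use costlier fossil power is a form of money burning, which can be optimal in delegation (Ambrus and Egorov 2017, Amador and Bagwell 2020). Our density condition is analogous to conditions for full discretion in Amador and Bagwell (2013), Zapechelnyuk (2020), and Kartik et al. (2021). We show that its failure forces emissions, so that restricting the menu of clean loads is not enough.

Describing mechanisms by convex functions between two bounds follows Kleiner (2022) and Augias and Uhe (2025). Their optimality results concern linear objectives. Ours is nonlinear, and in the middle zone of our solution neither bound nor convexity binds.

## 3. Model

### 3.1. Capability, Load, and Information

A developer chooses capability $x\in[0,1]$, earns $\theta x^\lambda$, and has load $z=kx^{1+\alpha}$. Renewable and fossil energy cost $c_r>0$ and $c_f>c_r$ per unit. Let $\Delta=c_f-c_r$. With renewable capacity $y\le z$, profit and emissions are
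$$\Pi=\theta x^\lambda-c_fz+\Delta y,\qquad E=e_f(z-y).$$
We assume $k,e_f,\alpha>0$ and $\lambda>1$, as in all four calibrations of Gui and Dai.

Only the developer observes its market potential $\theta$. The prior $F$ has finite mean and a positive continuous density $f$ on $(0,\infty)$. When $f$ is continuously differentiable, we write $\sigma(\theta)=\theta f'(\theta)/f(\theta)$ for its elasticity.

### 3.2. Capacity Rules and the Policy Objective

The policymaker first commits to a *capacity rule*, an upper semicontinuous function $Y$ on $[0,k]$ with $0\le Y(z)\le z$. Capacity above load would add cost without changing incentives. The developer then chooses a verifiable load $z$, breaking ties upward, and $y=Y(z)$ is built. A fixed capacity $y$ gives the same incentives as $Y(z)=\min\{z,y\}$. We call $Y(z)=z$ *full matching*.

The policymaker maximizes the expectation of
$$\eta\Pi-\xi(1-bx)(d_0+E)-V(y).$$
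Here $\eta>1$ measures spillovers, $\xi>0$ weights damages, $b\in(0,1)$ measures adaptation, and $d_0\ge0$ is the baseline emissions stock. The investment cost $V$ is convex, nondecreasing, and continuously differentiable, with $V(0)=0$. Define
$$K=\frac{\big[V'(k)-\eta\Delta-(1-b)e_f\xi\big]^+}{\Delta},\qquad \gamma=\frac{1+\alpha}{\lambda}.$$

For comparison, Gui and Dai (2026, Propositions 3 and 4) treat known $\theta$ and fixed capacity. Under market-led scaling with $K>0$ and $\theta>\max\{\gamma c_fk,c_rk\}$, emissions are positive for all large $d_0$. Under resource-led scaling with $\theta<\gamma c_fk$, they are zero for all large $d_0$.

## 4. Developer Response to a Capacity Rule

Let $q=x^\lambda$, so that revenue is $\theta q$ and load is $z(q)=kq^\gamma$. For $i\in\{r,f\}$, put
$$C_i(q)=c_iz(q),\qquad u_i(\theta)=\max_{q\in[0,1]}\{\theta q-C_i(q)\}.$$
Let $q_i(\theta)$ be the largest maximizer and $x_i=q_i^{1/\lambda}$. Thus $q_r$ is the response to full matching, and $q_f$ is the response to no renewables.

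The lowest type that reaches the frontier under full matching is
$$\hat\theta=\max\{1,\gamma\}\,c_rk.$$
Under market-led scaling, $q_r=\mathbf 1\{\theta\ge\hat\theta\}$. Under resource-led scaling, $q_r=\min\{(\theta/\hat\theta)^{1/(\gamma-1)},1\}$, $q_f(\theta)=q_r(\theta c_r/c_f)$, and $0<u_f<u_r$.

The *outcome* of a rule is the function $q(\theta)$ that it induces. For any such function, define
$$u(\theta)=\int_0^\theta q(s)\,ds,\qquad h(\theta)=\theta q(\theta)-u(\theta)-C_r(q(\theta)).$$

**Proposition 1.** *A function $q:(0,\infty)\to[0,1]$ is the outcome of some rule if and only if it is nondecreasing and right-continuous, $u\ge u_f$, and $h\ge0$. Type $\theta$ then earns $u(\theta)$ and emits $e_fh(\theta)/\Delta$, and $h\le u_r-u$. Under resource-led scaling, the requirement $h\ge0$ can be replaced by $u\le u_r$.*

Proofs are collected in Section EC.1.

The regimes differ in how the developer reacts when clean power is withheld. Under market-led scaling, full matching already sends every viable type to the frontier, so withholding can only reduce capability. Under resource-led scaling, many types stop short of the frontier and earn a profit. They may expand further if clean power is reserved for larger loads.

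## 5. Capacity Rules in Equilibrium

Optimal rules exist (Lemma EC.1). Define
$$M=\sup_{t>\hat\theta}\frac{\int_{\hat\theta}^t(1-F(\theta))\,d\theta}{F(t)-F(\hat\theta)},\qquad 
\bar d=\frac{(1+\alpha)kV'(k)+\lambda KM}{\xi b}.$$
The constant $M$ is finite because $f(\hat\theta)>0$ and the mean is finite. It is at least $(1-F(\hat\theta))/f(\hat\theta)$, with equality when the hazard rate is nondecreasing.

### 5.1. Market-Led Scaling: Leaving the Trap

**Proposition 2.** *Suppose $\lambda\ge1+\alpha$ and $d_0>\bar d$. Then full matching is optimal, and every optimal rule has outcome $q_r$ and zero emissions for every type.*

A policymaker who knows $\theta$ can build just enough to trigger the frontier, after which capacity yields no further adaptation. With private information, any shortfall at the frontier deters some types near $\hat\theta$. The resulting loss grows with $d_0$, whereas the saving on capacity does not.

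### 5.2. Resource-Led Scaling: Losing the Pathway

For $1<\lambda<1+\alpha$, define
$$\kappa=\frac{\lambda-1}{1+\alpha-\lambda},\qquad G(\theta)=\theta^{-\kappa}f(\theta).$$

**Proposition 3.** *Suppose $1<\lambda<1+\alpha$.*

*(i) As $d_0\to\infty$, optimal outcomes converge pointwise to an outcome $q^\circ$ that does not depend on $V,\eta,\xi$, or $b$. Expected emissions converge to those of $q^\circ$. This limit is zero if and only if $G$ is nonincreasing on $(0,\hat\theta)$.*

*(ii) If $f$ is continuously differentiable and $\sigma(\theta)\le\kappa-\epsilon\theta$ on $(0,\hat\theta]$ for some $\epsilon>0$, the conclusion of Proposition 2 holds for $d_0>\bar d$, with $M$ replaced by $\max\{M,1/\epsilon\}$.*

*(iii) If $f$ is continuously differentiable and $\liminf_{\theta\downarrow0}\sigma(\theta)>\kappa$, every optimal rule has positive expected emissions at every $d_0>0$.*

Withholding capacity at intermediate loads makes the types just below scale down and the types just above scale up. It shifts $q$ from lower to higher types. A unit of $q$ at type $\theta$ adds expected capability in proportion to $G(\theta)$, so the shift helps wherever $G$ rises.

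The policymaker could try to obtain this effect without emissions, by offering only a few clean loads and letting developers jump between them. The proof shows that such jumps waste capability. Filling the gap with a partly fossil-powered option does better.

Parts (i) and (iii) apply even when $V\equiv0$. In that case full matching is uniquely optimal in outcome at $d_0=0$, since it maximizes profit and emits nothing. Under the condition in (iii), climate damage is then the only reason that fossil power is used.

**Corollary 1.** *Suppose $\lambda>1$. Let $\lambda^*=1+\alpha$ if the prior is lognormal, and $\lambda^*=1+\alpha(1-\nu^2)$ if it is gamma with coefficient of variation $\nu\le1$.*

*(i) If $\lambda\ge\lambda^*$, every optimal rule is carbon-free for $d_0>\bar d$.*

*(ii) If $\lambda<\lambda^*$, expected emissions under optimal rules are positive for every $d_0>0$ and converge to a positive limit as $d_0\to\infty$.*

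The next result identifies who emits. Its assumptions hold throughout case (ii). Let $x^\circ=(q^\circ)^{1/\lambda}$.

**Proposition 4.** *Suppose $1<\lambda<1+\alpha$, $f$ is continuously differentiable, and $\sigma$ is strictly decreasing with $\sigma(0+)>\kappa$. There exist $0<\theta_0<\theta_1\le\hat\theta$ such that*
$$
x^\circ(\theta)=\begin{cases}
x_f(\theta), & \theta\le\theta_0,\\[2pt]
x_f(\theta_0)\big(f(\theta)/f(\theta_0)\big)^{1/(\lambda-1)}, & \theta_0\le\theta\le\theta_1,\\[2pt]
\max\{x^\circ(\theta_1),x_r(\theta)\}, & \theta\ge\theta_1.
\end{cases}
$$
*Renewables cover none of the load for $\theta\le\theta_0$, part of it for $\theta_0<\theta<\theta_1$, and all of it for $\theta\ge\theta_1$. Capacity is nondecreasing in load. As $c_f\downarrow c_r$, both thresholds tend to $\min\{\theta_G,\hat\theta\}$, where $\theta_G$ maximizes $G$.*

Capacity thus first lags behind load and then catches up. The prospect of catching up is what encourages the developer to scale.

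### 5.3. Policy Design Implications

Neither private information nor contingent capacity produces the reversal alone.

**Proposition 5.** *(i) For each $d_0$, take a rule for which $z-Y(z)$ is nondecreasing and whose expected welfare is at least that of full matching minus a fixed constant. Then expected emissions tend to zero as $d_0\to\infty$, in both regimes.*

*(ii) Suppose instead that $\theta$ is known, any rule is allowed, ties favor the policymaker, and $K>0$. Then optimal emissions tend to zero as $d_0\to\infty$ if and only if $\theta-c_rk\le u_f(\theta)$.*

Part (i) covers the best fixed capacity, even if idle capacity must be paid for, because $y=k$ comes within $V(k)$ of full matching. In part (ii), the condition reduces to $\theta\le c_rk$ under market-led scaling and is strictly weaker under resource-led scaling. With known $\theta$, the market-led regime therefore remains the one more prone to the trap.

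Part (i) also suggests a safeguard. If an extra unit of load can never earn more than one extra unit of clean capacity, severe climate damage drives emissions to zero in either regime.

## 6. Calibration

We use the parameters in Table 1 of Gui and Dai (2026), with a gamma prior whose mean is their value of $\theta$. The dispersion is our own choice, so these figures are illustrations.

**Instances A and B.** Both are market-led and end in the trap when $\theta$ is known. Under private information, they are carbon-free beyond the following values of $\bar d$, in billion metric tons of CO₂e.

| | $\nu=1$ | $\nu=1/2$ |
|---|---|---|
| Instance A | 701 | 8,210 |
| Instance B | 120 | 143 |

These thresholds are sufficient and need not be tight. Instance B's are close to the benchmark stock of 103 discussed by Gui and Dai. Instance A's are far above it, because capacity is costly and marginal developers are unlikely.

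**Instance C.** This instance is resource-led and carbon-free at every $d_0$ when $\theta$ is known. We round its exponents to $\lambda=2$ and $\alpha=1.5$. Emissions then persist exactly when $\nu^2<1/3$.

For $\nu=1/4$, the thresholds are $\theta_0\approx9.0$ and $\theta_1\approx18.0$, against a mean of 19.42 billion USD. The developer uses some fossil power with probability about 42%. It receives no clean power with probability only about 0.4%, and fossil energy is less than 1% of expected load. Exclusion is more common when the two prices are close: as $c_f\downarrow c_r$, its probability tends to about 24%.

## 7. Extensions

We now allow a prior bounded away from zero, concave private returns, and convex damages.

**Proposition 6.** *(i) Let $f$ be continuous, zero on $(0,\theta_L]$, and positive above, where $0<\theta_L<c_rk$. Proposition 2 still holds. If $1<\lambda<1+\alpha$, optimal expected emissions stay bounded away from zero as $d_0\to\infty$.*

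*(ii) Let $0<\lambda\le1$, and let $f$ be as in Section 3 and strictly increasing near zero. Then optimal expected emissions stay bounded away from zero as $d_0\to\infty$.*

*(iii) In the main model, replace $d_0+E$ by $\Phi(d_0+E)$, where $\Phi$ is continuous, increasing, and unbounded, with $\Phi(d+e_fk)/\Phi(d)\to1$. Then expected emissions tend to zero under market-led scaling, and Propositions 3(i) and 4 still hold.*

By part (i), the reversal does not depend on developers with negligible market potential. By part (iii), emissions can persist even with quadratic damages, under which their marginal harm grows without bound. The value of adaptation grows faster still.

## 8. Conclusion

Which scaling regime keeps AI on fossil power depends on what the policymaker knows and can promise. With private market potential and load-contingent capacity, severe climate damage decarbonizes market-led AI. With convex private returns, it decarbonizes resource-led AI in the limit exactly when the prior meets the condition of Proposition 3(i). Otherwise the policymaker uses clean power as a reward for scale, and some developers go without it.

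We have not shown that emissions are monotone in $d_0$, or found the optimal rule at finite $d_0$ when emissions are positive. The analysis also relies on commitment, verifiable load, deterministic rules, and the absence of cash transfers. Private information about $\lambda$ itself is a natural next question.

---

# Electronic Companion

## EC.1. Proofs of Analytical Results

*Proof of Proposition 1.* A rule corresponds to a lower semicontinuous energy bill $P(s)=C_f(s)-\Delta Y(z(s))$ with $C_r\le P\le C_f$, and every such bill comes from a rule.

The value $\max_s\{\theta s-P(s)\}$ is convex in $\theta$, vanishes at zero, and is at least $u_f$. Its right derivative is the largest maximizer $q(\theta)$. Hence $q$ is nondecreasing and right-continuous, and the value equals $u$. Moreover,
$$h=P(q)-C_r(q)=\Delta(z-Y(z))\ge0,$$
and $h\le u_r-u$ by the definition of $u_r$.

Conversely, suppose $q$ satisfies the conditions. Put
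$$u^*(s)=\sup_{\theta\ge0}\{\theta s-u(\theta)\},\qquad P=\max\{C_r,u^*\}.$$
Then $P$ is lower semicontinuous, and $u\ge u_f$ gives $P\le C_f$. Every $s$ satisfies $\theta s-P(s)\le u(\theta)$. Since $q(\theta)$ is a subgradient of $u$, we have $u^*(q(\theta))=C_r(q(\theta))+h(\theta)$, so equality holds at $s=q(\theta)$. The value under $P$ is therefore $u$, and the outcome is its right derivative $q$.

Finally, suppose $\gamma>1$ and $u\le u_r$. Fix $\theta$, and let $s=q(\theta)$ and $t=C_r'(s)$. Then
$$u(\theta)+(t-\theta)s\le u(t)\le u_r(t)=ts-C_r(s),$$
which says that $h(\theta)\ge0$. *Q.E.D.*

Let $\mathcal Q$ be the set of outcomes. Write $n=1/\lambda$, $B=\xi bd_0$, and $X(q)=\mathbb E[q^n]$ for expected capability. Up to the constant $-\xi d_0$, welfare at type $\theta$ is
$$W=\eta u+Bq^n-\xi e_f(1-bq^n)\frac h\Delta-V\Big(z(q)-\frac h\Delta\Big).\tag{EC.1}$$

**Lemma EC.1.** *Every sequence in $\mathcal Q$ has a subsequence converging to some $q\in\mathcal Q$ at all continuity points of $q$. Along it, $X$, expected emissions, and $\mathbb EW$ at fixed $d_0$ converge to their values at $q$. Optimal rules exist, and every limit point of optimal outcomes as $d_0\to\infty$ maximizes $X$.*

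*Proof.* Apply Helly's selection theorem and take the right-continuous version of the limit. The functions $u$ converge pointwise, so $u\ge u_f$ is preserved. The inequality $h\ge0$ holds at continuity points, and hence everywhere by right-continuity. Dominated convergence applies because $0\le u\le\theta$ and $0\le h\le\Delta k$. This also gives existence. The same bounds show that $\mathbb EW-BX$ is bounded uniformly in $q$ and $d_0$, which proves the last claim. *Q.E.D.*

Neither proof so far uses $\lambda>1$ or the positivity of $f$.

We next record two inequalities. Let $W_r$ be welfare under full matching. Using $V(z-h/\Delta)\ge V(z)-V'(k)h/\Delta$ and $u-u_r\le-h$, the terms in $u$ and $h$ contribute at most $Kh\le K(u_r-u)$ to $W-W_r$. Fubini's theorem then gives
$$\mathbb E[W-W_r]\le\mathbb E\big[B(q^n-q_r^n)+V(z(q_r))-V(z(q))\big]+K\int_0^\infty(q_r-q)(1-F).\tag{EC.2}$$
Because $1-q$ is nonincreasing, its upper level sets in $(\hat\theta,\infty)$ are intervals starting at $\hat\theta$. Integrating over levels gives
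$$\int_{\hat\theta}^\infty(1-q)(1-F)\le M\int_{\hat\theta}^\infty(1-q)f.\tag{EC.3}$$

*Proof of Proposition 2.* Below $\hat\theta$ we have $0\le u\le u_r=0$, so $q=q_r=0$. Above $\hat\theta$ we have $q_r=1$, and
$$V(k)-V(z)\le(1+\alpha)kV'(k)(1-x),\qquad 1-q\le\lambda(1-x).$$
By (EC.2) and (EC.3),
$$\mathbb E[W-W_r]\le-\xi b(d_0-\bar d)\int_{\hat\theta}^\infty(1-x)f.$$
This is negative unless $q=q_r$ almost everywhere, and hence everywhere by right-continuity. *Q.E.D.*

Under resource-led scaling, every outcome is positive because $u\ge u_f>0$. It also has $q(0+)=0$ because $\theta q\ge C_r(q)$.

**Lemma EC.2.** *Let $\gamma>1$ and $q\in\mathcal Q$.*

*(a) If $q$ jumps at $t$, replacing it by its average on $[t-\varepsilon,t+\varepsilon)$ weakly raises $u$ and gives an element of $\mathcal Q$ for small $\varepsilon>0$.*

*(b) If $q$ is continuous and $h=0$ on an interval $I$, then for each $\theta\in I$, $q(\theta)$ maximizes $\theta s-C_r(s)$ over the interval $q(I)$. If $I=(0,t]$, then $q=\min\{q_r,q(t)\}$ on $I$.*

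*(c) Suppose $q=q_r$ on $(0,t)$, where $t\le\hat\theta$. If $\omega\ge0$ is smooth with compact support in $(0,t)$, then $q-\varepsilon\omega'\in\mathcal Q$ for small $\varepsilon>0$.*

*Proof.* (a) The change replaces $u$ by a chord. If $u(t)=u_r(t)$, every subgradient of $u$ at $t$ would be a subgradient of the differentiable function $u_r$, contradicting the jump. Thus $u(t)<u_r(t)$, and a short chord stays below $u_r$.

(b) For $\theta,\theta'\in I$,
$$\theta q(\theta)-C_r(q(\theta))=u(\theta)\ge u(\theta')+(\theta-\theta')q(\theta')=\theta q(\theta')-C_r(q(\theta')).$$
The last claim follows from strict convexity of $C_r$ and $q(0+)=0$.

(c) On the support of $\omega$, each of $q_r$, $1-q_r$, $q_r'$, and $u_r-u_f$ is bounded away from zero. Hence $u-\varepsilon\omega$ is convex, has slopes in $[0,1]$, and lies between $u_f$ and $u_r$. *Q.E.D.*

*Proof of Proposition 3.* Define
$$w=nq_r^{n-1},\qquad \psi=V'(z(q_r))\,z'(q_r).$$
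On $(0,\hat\theta]$ we have $wf=n\hat\theta^\kappa G$, and $\psi$ is continuous, nonnegative, and nondecreasing. On $[\hat\theta,\infty)$ we have $w=n$ and $\psi=\gamma kV'(k)$.

Suppose $\Psi\ge0$ is nonincreasing on $(0,\hat\theta)$ and $\Psi q_r$ is integrable. The upper level sets of $\Psi$ are intervals starting at zero, and $u\le u_r$. Therefore
$$\int_0^{\hat\theta}\Psi\,(q-q_r)\le0\quad\text{for all }q\in\mathcal Q.\tag{EC.4}$$

*Part (i).* By Proposition 1, $\mathcal Q$ is convex. Since $n<1$, $X$ is strictly concave and has a unique maximizer $q^\circ$.

This maximizer is continuous. If it jumped at $t$ from $q_-$ to $q_+$, with midpoint $m$, Lemma EC.2(a) would raise $X$ by
$$\varepsilon f(t)\,[2m^n-q_-^n-q_+^n]+o(\varepsilon)>0.$$
Lemma EC.1 now gives both convergence claims.

Suppose $q^\circ$ has zero expected emissions. Then $h\equiv0$, so Lemma EC.2(b) gives $q^\circ\le q_r$, and optimality forces $q^\circ=q_r$. Since $q_r$ has no emissions, it remains to show that $q^\circ=q_r$ exactly when $G$ is nonincreasing on $(0,\hat\theta)$.

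If $G$ is nonincreasing there, concavity, $q\le1$, and (EC.4) give
$$X(q)-X(q_r)\le\int_0^{\hat\theta}wf\,(q-q_r)\le0.$$
Conversely, if $q_r$ maximizes $X$, Lemma EC.2(c) gives $\int wf\omega'\ge0$ for every smooth $\omega\ge0$ with compact support in $(0,\hat\theta)$. Thus the continuous function $wf$ is nonincreasing there.

*Part (ii).* The bound on $d_0$ says that
$$R:=Bn-\gamma kV'(k)>K\max\{M,1/\epsilon\}.$$
The function $Bq^n-V(z(q))$ is strictly concave in $q$. Hence (EC.2) gives
$$\mathbb E[W-W_r]\le\int_0^\infty\Psi\,(q-q_r),\qquad \Psi=(Bw-\psi)f-K(1-F),$$
with strict inequality unless $q=q_r$. The integral over $(\hat\theta,\infty)$ is nonpositive by (EC.3).

On $(0,\hat\theta]$, put $\varphi=(Bw-\psi)f=(Bn\hat\theta^\kappa-\psi\theta^\kappa)G$. The first factor in the last expression is positive and nonincreasing, and $G'\le-\epsilon G$. So $\varphi e^{\epsilon\theta}$ is nonincreasing. As measures,
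$$d\varphi\le-\epsilon\varphi\,d\theta\le-\epsilon Rf\,d\theta\le-Kf\,d\theta.$$
Thus $\Psi$ is nonincreasing. Also $\Psi(\hat\theta)\ge0$, because $R\ge KM$. By (EC.4), the integral over $(0,\hat\theta)$ is nonpositive too.

*Part (iii).* Fix $B>0$, and suppose an optimal $q$ has zero expected emissions. Then $h\equiv0$ by right-continuity.

We first rule out jumps near zero. Apply Lemma EC.2(a) at a jump $t$ from $q_-$ to $q_+$, with midpoint $m$. Since $u(t)=tq_\pm-C_r(q_\pm)$, the new $h$ on the modified interval tends uniformly to
$$\tfrac12[C_r(q_-)+C_r(q_+)]-C_r(m).$$
Profit weakly rises. Expected investment cost rises by at most $o(\varepsilon)$, since $V$ is nondecreasing and $V(z(\cdot))$ is convex. Expected welfare therefore changes by at least
$$\varepsilon f(t)[2J(m)-J(q_-)-J(q_+)]+o(\varepsilon),\qquad J(s)=Bs^n+\frac{\xi e_f}{\Delta}C_r(s).$$
Because $n<1<\gamma$, $J$ is strictly concave near zero. As $q(0+)=0$, optimality excludes jumps near zero. Lemma EC.2(b) then gives $q=q_r$ on some interval $(0,t)$ with $t<\hat\theta$.

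Now apply Lemma EC.2(c). Since $C_r'(q_r)=\theta$, the perturbed $h$ is $\varepsilon\omega+O(\varepsilon^2)$. Put $N=\eta+\xi e_f/\Delta$. By (EC.1), the right derivative of expected welfare at $\varepsilon=0$ is at least
$$-\int(Bw-\psi)f\omega'-N\int f\omega=-\int\Lambda\omega',\qquad \Lambda=(Bw-\psi)f-NF.$$
Optimality implies that $\Lambda$ is nonincreasing on $(0,t)$.

The assumption on $\sigma$ implies that $G(0+)=0$ and that $f$ increases near zero. Thus $\Lambda(0+)=0$, while for small $\theta$,
$$\Lambda\ge(Bw-\psi-N\theta)f>0.$$
This is a contradiction. *Q.E.D.*

*Proof of Corollary 1.* Proposition 2 covers $\lambda\ge1+\alpha$, so assume $\lambda<1+\alpha$. For a lognormal prior, $\sigma(0+)=\infty$, and Proposition 3(i) and (iii) apply.

For a gamma prior with scale $\beta$, we have $\sigma(\theta)=\nu^{-2}-1-\theta/\beta$. Since $\kappa+1=\alpha/(1+\alpha-\lambda)$, the inequality $\sigma(0+)\le\kappa$ is equivalent to $\lambda\ge\lambda^*$. If it fails, Proposition 3(i) and (iii) apply. If it holds, Proposition 3(ii) applies with $\epsilon=1/\beta$. The hazard rate is at most $1/\beta$ when $\nu\le1$, so $\max\{M,\beta\}=M$. *Q.E.D.*

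*Proof of Proposition 4.* Since $f$ is integrable, $\sigma$ is eventually negative. Thus $G$ and $f$ are strictly single-peaked, with modes $\theta_G<\theta_m$, and $G(0+)=0$. Put
$$p=\frac{\lambda}{\lambda-1},\qquad \rho=\Big(\frac{c_r}{c_f}\Big)^{1/(\gamma-1)},\qquad r(\theta)=\Big(\frac{\theta}{\hat\theta}\Big)^{1/(\gamma-1)}.$$
On $(0,\hat\theta]$ we have $q_r=r$ and $q_f=\rho r$. Also, $f^p/r$ is proportional to $G^p$. Extend $C_r$ beyond $1$ by its formula.

*Step 1: construction.* For $t\in(0,\theta_m]$ and $s\ge r(t)$, define
$$Q_{t,s}(\theta)=\max\Big\{\rho r(\theta),\,s\Big(\frac{f(\theta)}{f(t)}\Big)^p\Big\},\qquad H(t,s)=ts-C_r(s)-\int_0^tQ_{t,s}.$$
The function $H$ is continuous, strictly decreasing in $s$, and negative at $s=r(\gamma t)$. Hence
$$s(t)=\min\{s\ge r(t):H(t,s)\le0\}$$
is continuous, and $\tau(t)=C_r'(s(t))$ lies in $[t,\gamma t]$. If $\tau(t)>t$, then $H(t,s(t))=0$. For $t\le\theta_G$ we have $Q_{t,r(t)}<r$ on $(0,t)$. It follows that $H(t,r(t))=\int_0^t(r-Q_{t,r(t)})>0$, and so $\tau(t)>t$.

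Define
$$T(t)=\int_t^{\tau(t)}\big(f(\theta)-f(t)\big)\,d\theta=\int_t^{\tau(t)}f'(\theta)\,(\tau(t)-\theta)\,d\theta.$$
For small $t$, we have $T(t)>0$ and $s(t)<1$, whereas $T(\theta_m)\le0$. Let $\theta_1$ be the first $t$ at which $T(t)=0$ or $s(t)=1$. Put $\bar s=s(\theta_1)$ and $\theta_2=\tau(\theta_1)\le\hat\theta$. For $t<\theta_1$, positivity of $T$ gives $\tau(t)>t$. Thus $H(\theta_1,\bar s)=0$ by continuity.

Our candidate is $\bar q=Q_{\theta_1,\bar s}$ on $(0,\theta_1]$ and $\bar q=\max\{\bar s,q_r\}$ afterward. Write $\bar u$ and $\bar h$ for its associated functions.

*Step 2: feasibility.* The candidate is continuous and nondecreasing, and it is strictly increasing up to $\theta_1$. The ratio $\bar s(f/f(\theta_1))^p/r$ is proportional to $G^p$, starts at zero, and is at least one at $\theta_1$. It therefore crosses $\rho$ exactly once on $(0,\theta_1]$, at some $\theta_0<\min\{\theta_G,\theta_1\}$. This gives the stated formula. It also gives $\bar q\ge q_f$, and hence $\bar u\ge u_f$.

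By single-peakedness, $\bar q-q_r$ changes sign at most once on $(0,\theta_1)$, from negative to positive. Now
$$d\bar h=(\theta-C_r'(\bar q))\,d\bar q,\qquad \bar h(0+)=0,\qquad \bar h(\theta_1)=H(\theta_1,\bar s)=0.$$
So $\bar h$ strictly rises and then strictly falls, and it is positive on $(0,\theta_1)$. It stays zero afterward. Thus $\bar q\in\mathcal Q$.

Capacity $y=z(\bar q)-\bar h/\Delta$ satisfies $\Delta\,dy=(C_f'(\bar q)-\theta)\,d\bar q$. It is therefore zero up to $\theta_0$, and positive and nondecreasing afterward.

*Step 3: optimality.* Take $q\in\mathcal Q$, and let $\delta=u-\bar u$ and $g=n\bar q^{\,n-1}f$. Concavity gives
$$X(q)-X(\bar q)\le\int_0^\infty g\delta'.$$
On $(0,\theta_0]$, $g$ is proportional to $G$ and increasing, and $\delta=u-u_f\ge0$. On $[\theta_0,\theta_1]$, $g$ is constant. Integration by parts gives
$$\int_0^{\theta_1}g\delta'\le g(\theta_1)\delta(\theta_1).\tag{EC.5}$$

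On $[\theta_1,\theta_2]$ we have $g=n\bar s^{\,n-1}f$, and $\bar u$ is affine with $\bar u(\theta_2)=u_r(\theta_2)$. So $\delta$ is convex there, with $\delta(\theta_2)\le0$. It follows that
$$\mu(\theta)=\frac{\delta(\theta)}{\theta_2-\theta}=\frac{\delta(\theta_2)}{\theta_2-\theta}-\frac{\delta(\theta_2)-\delta(\theta)}{\theta_2-\theta}$$
is nonincreasing on $[\theta_1,\theta_2)$. Two cases remain.

- *Case $T(\theta_1)=0$.* If $\theta_2=\theta_1$, Step 1 shows that $\theta_2>\theta_G$. Otherwise $T(\theta_1)=0$ forces $\theta_1<\theta_m<\theta_2$, so again $\theta_2>\theta_G$. In the latter event, $f'\cdot(\mu-\mu(\theta_m))\ge0$, and therefore
$$\int_{\theta_1}^{\theta_2}f'\delta=\int_{\theta_1}^{\theta_2}f'(\theta)(\theta_2-\theta)\mu(\theta)\,d\theta\ge\mu(\theta_m)T(\theta_1)=0.$$
In either event, (EC.5) and integration by parts give $\int_0^{\theta_2}g\delta'\le g(\theta_2)\delta(\theta_2)$. On $[\theta_2,\hat\theta]$, $g$ is proportional to $G$ and decreasing, and $\delta=u-u_r\le0$. Thus $\int_{\theta_2}^{\hat\theta}g\delta'\le-g(\theta_2)\delta(\theta_2)$. Beyond $\hat\theta$ we have $\delta'\le0$. The total is nonpositive.

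- *Case $T(\theta_1)>0$.* Then $\bar s=1$, $\theta_2=\hat\theta$, and $\delta'\le(\delta^+)'\le0$ almost everywhere beyond $\theta_1$. By (EC.5),
$$\int_0^\infty g\delta'\le g(\theta_1)\delta^+(\theta_1)+\int_{\theta_1}^{\theta_2}g\,(\delta^+)'=-n\int_{\theta_1}^{\theta_2}f'\delta^+.$$
If $\theta_m\ge\theta_2$, the last integrand is nonnegative. Otherwise, since $\mu^+$ is nonincreasing, its integral is at least $\mu^+(\theta_m)T(\theta_1)\ge0$.

Hence $\bar q$ maximizes $X$, and $\bar q=q^\circ$.

*Step 4: the limit $c_f\downarrow c_r$.* The convex function $\bar u$ is squeezed toward $u_r$, so $\bar q\to q_r$ uniformly on $(0,\hat\theta]$. Thus
$$\theta_2-\theta_1=C_r'(\bar q(\theta_1))-C_r'(q_r(\theta_1))\to0.$$
Also $\theta_1-\theta_0\to0$. Otherwise, along a subsequence, $\bar q/q_r$ would be proportional to $G^p$ and tend to one on a fixed interval, making $G$ constant there. Finally, Steps 2 and 3 give $\theta_0\le\min\{\theta_G,\hat\theta\}\le\theta_2$. *Q.E.D.*

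*Proof of Proposition 5.* (i) The restriction makes $P-C_r$ nondecreasing. Every $s>q_r(\theta)$ is then strictly worse for type $\theta$ than $q_r(\theta)$, so $q\le q_r$. Since $\mathbb EW-BX$ is bounded, the welfare assumption gives $X(q)\to X(q_r)$. Every limit point is therefore $q_r$, and Lemma EC.1 applies.

(ii) By offering capacity at a single load, the policymaker can induce exactly the compact set of pairs $(q,y)$ with
$$0\le y\le z(q),\qquad \theta q-C_f(q)+\Delta y\ge u_f(\theta).$$
Write welfare as $A(q,y)+Bq^n$, where $A$ is continuous and independent of $d_0$. As $B\to\infty$, the optimal $q$ tends to its largest feasible value $\bar q$.

If $\theta-c_rk\le u_f(\theta)$, then $\theta\bar q-C_r(\bar q)=u_f(\theta)$. Only $y=z(\bar q)$ is feasible at $\bar q$, so emissions vanish in the limit.

Otherwise $\bar q=1$, and $(1,k-\varepsilon)$ is feasible for small $\varepsilon>0$. Since $K>0$, we can fix $\varepsilon$ so that $A(1,k-\varepsilon)>A(1,k)$. Every optimum has $A(q,y)\ge A(1,k-\varepsilon)$. Hence $(1,k)$ is not a limit point, and emissions stay bounded away from zero. *Q.E.D.*

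*Proof of Proposition 6.* By Lemma EC.1, the persistence claims follow if every maximizer of $X$ has positive expected emissions.

(i) The proof of Proposition 2 uses positivity of $f$ only on $[\hat\theta,\infty)$, so it still applies.

Let $1<\lambda<1+\alpha$, and suppose a maximizer $q$ has $h=0$ on $[\theta_L,\infty)$. The jump argument in Proposition 3(i) makes $q$ continuous there. Lemma EC.2(b) gives $q\le\max\{q(\theta_L),q_r\}$.

Choose $s\ge q(\theta_L)$ with $s>q_r(\theta_L)$ and $\theta_Ls-C_r(s)\ge u_f(\theta_L)$. We can take $s=q(\theta_L)$ if this exceeds $q_r(\theta_L)$, and otherwise $s$ slightly above $q_r(\theta_L)$. Since $\theta_L<c_rk$, we have $s<1$.

Consider the rule that fully covers loads of at least $z(s+\varepsilon)$ and gives nothing to smaller loads. The best covered choice is $\max\{s+\varepsilon,q_r\}$. Its profit minus $u_f$ is at least $-O(\varepsilon)$ at $\theta_L$. The derivative of this difference is $\max\{s+\varepsilon,q_r\}-q_f$, which is nonnegative and bounded away from zero near $\theta_L$. So all types above $\theta_L+O(\varepsilon)$ make the covered choice. The others have probability $o(\varepsilon)$, because $f(\theta_L)=0$.

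Types with $q_r<s$ have positive probability. The new rule therefore yields expected capability of at least $X(q)+c\varepsilon-o(\varepsilon)$ for some $c>0$, a contradiction.

(ii) Let $q$ maximize $X$, and let $f$ be strictly increasing on $(0,t]$. On that interval, replace $u$ by
$$\tilde u(\theta)=\max\{u_f(\theta),\,u(t)+(\theta-t)q(t)\}.$$
The resulting function is convex and lies between $u_f$ and $u$, so its right derivative $\tilde q$ is in $\mathcal Q$. The affine term is negative at zero, so $\tilde u=u_f$ near zero.

Now $n\ge1$, and $g=nq^{n-1}f$ is strictly increasing on $(0,t]$. Convexity and integration by parts give
$$X(\tilde q)-X(q)\ge\int_0^tg\,(\tilde q-q)=\int_0^t(u-\tilde u)\,dg.$$
Optimality forces $u=\tilde u$. Thus $q=q_f$ near zero, where $h=\Delta z(q_f)>0$.

(iii) Since $0\le E\le e_fk$, expected welfare divided by $\xi\Phi(d_0)$ converges to $bX-1$ uniformly on $\mathcal Q$. The proof of Lemma EC.1 therefore applies. The unique maximizer of $X$ is $q_r$ under market-led scaling, where every outcome satisfies $q\le q_r$. It is $q^\circ$ under resource-led scaling. *Q.E.D.*

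## EC.2. Computational Details

The inputs to $\bar d$ are as follows, with money in billion USD and emissions in million metric tons.

| | $\hat\theta$ | $(1+\alpha)kV'(k)$ | $\lambda$ | $K$ | $\xi b$ | $M$ ($\nu=1$) | $M$ ($\nu=1/2$) |
|---|---|---|---|---|---|---|---|
| A | 16.28 | 377.1 | 3.46 | 10.15 | 0.006 | 109.08 | 1,392 |
| B | 13.22 | 178.3 | 3.19 | 0.600 | 0.002025 | 33.65 | 57.95 |

For the rounded Instance C with $\nu=1/4$, we have $\kappa=p=2$, $\rho\approx0.0393$, and $\beta=19.42/16$. In units $t=\theta/\beta$, the modes of $G$ and $f$ are 13 and 15. Numerically, the construction stops with $\theta_2=\theta_1$, at the solution of
$$\int_0^{t_1}\max\Big\{\rho t^4,\ t_1^4(t/t_1)^{30}e^{2(t_1-t)}\Big\}\,dt=\frac{t_1^5}{5}.$$
This gives $t_1\approx14.86$ and $t_0\approx7.38$. No proof relies on these numerical values.
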